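# Static tire models without time-scale separation: a speed-uniform reduction of vehicle models with passive distributed tires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static tire models are usually justified by the rapidity of tire transients, an argument that is unavailable at low speed. This paper shows that time-scale separation can be replaced by passivity. The vehicles considered have independent slip constraints and Dahl-type distributed tires without viscous terms. They maneuver with bounded steering rate per unit distance and carry no steady external load. Suppose that the wheels keep rolling and that every contact pressure has a nonnegative sine transform. Then, as the contact length $\epsilon$ tends to zero, the static model reproduces the path with error $O(\epsilon)$ and, after an initial layer, the slips with error $O(\sqrt\epsilon)$. Both bounds hold over any fixed distance, *uniformly over all positive speeds*. For single-track vehicles whose tires share the same pressure shape, contact length, and carcass parameter, the pressure condition is also necessary for uniform convergence of the slips, and the exponent $1/2$ is attained. The analysis further justifies the kinematic model for slow maneuvers with stops. It also converts speed-uniform exponential stability of the static model into practical stability of the distributed one.

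*Keywords:* Vehicle dynamics; distributed friction models; hyperbolic ODE-PDE systems; passivity; singular perturbations; nonholonomic constraints

## 1 Introduction

Most vehicle analysis and control design treats the tire force as a static function of the slip (Pacejka 2012; Guiggiani 2023). At low speed, the slip is often discarded too, in favor of a nonholonomic, or kinematic, model (Qin et al. 2022). Both descriptions ignore the transport of deformation through the contact patch, which distributed friction models represent by hyperbolic partial differential equations (PDEs) (Canudas-de-Wit et al. 2003; Deur et al. 2004). Coupling these with the ordinary differential equations (ODEs) of the rigid body gives the models of Romano et al. (2026b).

Romano et al. (2026a) connected the distributed and static descriptions by singular perturbation theory, in the spirit of Tang et al. (2015) and Tang and Mazanti (2017). They proved that local exponential stability carries over to the ODE-PDE model when the ratio of contact length to speed is below a threshold, which itself depends on the speed. They also documented the limits of this argument. At walking pace, the tire is no longer the faster subsystem, and stability charts contain islands of micro-shimmy that static models do not predict (Takács and Stépán 2013; Romano et al. 2024). This leaves open whether static models describe the motion at such speeds in any rigorous sense.

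The present paper answers this question. The relevant small parameter is the ratio $\epsilon$ of contact length to wheelbase, and the deciding property is the sign of the sine transform of the contact pressure $p$:

$$\int_0^1p(\xi)\sin(\nu\xi)\,d\xi\ge0\qquad\text{for all }\nu>0. \tag{1}$$

The contributions are threefold.

1. Under (1), and for rolling wheels, the static model approximates the ODE-PDE one over any fixed distance with an error bound independent of the speed (Theorem 3.1). Neither monotonicity of the tire characteristic nor stability of the maneuver is required. At speeds $O(\sqrt\epsilon)$, the kinematic model is justified for motions starting without slip or deformation, even if the vehicle stops (Theorem 3.2).
2. For single-track vehicles with matching tires, the failure of (1) produces slip errors of order one, however short the contact patch (Theorem 4.1). The rate $\sqrt\epsilon$ is optimal for constant pressure (Theorem 4.2).
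3. Under the hypotheses of Theorem 3.1, a controller that exponentially stabilizes the static model uniformly on a set of speeds practically stabilizes the ODE-PDE model on the same set, which may extend down to zero (Theorem 5.1).

The framework admits large steering angles, combined slip, trailers, and dynamic controllers. It excludes viscous tire terms, redundant slip constraints, and external loads that do not scale down with the square of the speed, such as road banking. The constants are not evaluated numerically.

The main difficulty is that, at low speed, the linearized fast dynamics may be undamped and oscillate arbitrarily rapidly. Indeed, Theorem 3.1 is false for linearized tires. This separates the problem from the realization of nonholonomic constraints by viscous friction (Brendelev 1981; Karapetian 1981; Eldering 2016), where the constraint manifold is exponentially attractive. The proof relies instead on the cubic dissipation caused by hysteresis. It combines a storage function in the sense of Willems (1972), built from a kernel of positive type (Gripenberg et al. 1990), with an energy perturbation of the kind used for nonlinear damping by Haraux and Zuazua (1988).

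Section 2 presents the models and three properties of the tire. Section 3 proves the approximation results, and Section 4 their converses. Section 5 treats stabilization, and Section 6 concludes.

### Notation

The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$. The norms of $L^2(0,1)$ and $L^\infty(0,1)$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Convolution is denoted by $*$, and the Laplace transform of $p$ by $\check p$. The right shift by $\theta\ge0$ on $L^2(0,1)$, with zero inflow, is $\Sigma_\theta$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\epsilon$ or on the speed.

## 2 Model description and preliminaries

Section 2.1 introduces the models, and Section 2.2 collects the assumptions and preliminary results.

### 2.1 Model description

#### 2.1.1 Lateral vehicle dynamics with distributed tires

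Consider a single-track vehicle with mass $m$, yaw inertia $I_z$, axle positions $d_1=l_1>0$ and $d_2=-l_2<0$, and longitudinal speed $v_x$. Its lateral velocity $v_y$ and yaw rate $r$ obey

$$m\Big(\frac{dv_y}{dt}+v_xr\Big)=-F_{y1}-F_{y2},\qquad I_z\frac{dr}{dt}=-d_1F_{y1}-d_2F_{y2}. \tag{2}$$

With steering angles $\delta_i$, the sliding velocities are $v_i=v_y+d_ir-v_x\delta_i$. The forces are $F_{yi}=F_{zi}\bar\sigma_i\int_0^1p_i\mathsf z_i\,d\xi$, where the bristle deflections satisfy $\mathsf z_i(0,t)=0$ and

$$L_i\,\partial_t\Big(\mathsf z_i+q_i\int_0^1p_i\mathsf z_i\,d\xi\Big)+v_x\partial_\xi\mathsf z_i=2v_i-\frac{\bar\sigma_i|v_i|}{\mu_i(v_i)}\mathsf z_i. \tag{3}$$

Here $F_{zi}$ is the vertical load, $L_i$ the contact length, $\bar\sigma_i$ the nondimensional micro-stiffness, $\mu_i$ the friction coefficient, and $p_i$ the pressure, normalized to unit integral. The carcass enters through $q_i\triangleq\psi_i/\phi_i$, where $\psi_i\in[0,1)$ and $\phi_i=1-\psi_i$.

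Eliminating the time derivative of the integral in (3) gives the flexible-carcass model of Romano et al. (2026a), with unregularized absolute value. The carcass is rigid for $\psi_i=0$.

#### 2.1.2 State-space representation

Lengths are measured in wheelbases. Let $\epsilon$ be a characteristic contact length, $v>0$ a nominal speed, and $s\triangleq vt$ the nominal distance. A prime on a state denotes $d/ds$. This paper studies the system

$$\begin{aligned}
x'&=f(s,x,w),\\
w'&=g(s,x,w)-v^{-2}\big[W(s,x)+vH(s,x,w)\big]F,\\
\epsilon\,\partial_s(z_i+q_iF_i)+V_i(s,x,w)\,\partial_\xi z_i&=w_i-k_i(w_i)z_i,\qquad z_i(0,s)=0,
\end{aligned} \tag{4}$$

with $F_i\triangleq\int_0^1p_iz_i\,d\xi$ for $i=1,\dots,n$. The slip $w_i$ of each tire may be a scalar or a vector, and $w,z,F$ are the stacked variables. The vector $x$ contains the remaining lumped states, such as position, heading, and controller or observer states. It is called the *path*.

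**Parametrization 2.1** (Single-track models). Let $v_x=v\,u(s)$ with $u\ge0$, and set $\bar L_i\triangleq L_i/\epsilon$ and $a_i^2\triangleq2F_{zi}\bar\sigma_i/\bar L_i$. The variables $w_i=a_iv_i/v$ and $z_i=a_i\bar L_i\mathsf z_i/2$ give $F_{yi}=a_iF_i$. They turn (2)-(3) into (4), with $H=0$ and

$$W_{ij}=a_ia_j\Big(\frac1m+\frac{d_id_j}{I_z}\Big),\quad V_i=\frac{u}{\bar L_i},\quad k_i=\frac{\bar\sigma_i|w_i|}{a_i\bar L_i\,\mu_i(vw_i/a_i)},\quad g_i=-a_i\Big(\frac{ur}{v}+(u\delta_i)'\Big),$$

where $(l_1+l_2)r/v=w_1/a_1-w_2/a_2+u(\delta_1-\delta_2)$. For $u\equiv1$, the ratios $w_i/a_i$ are the slip angles.

Steering feedback from $x$ only changes $f$ and $g$. Smooth static feedback from $(v_y,r)$ also produces the term $vH$. This case is covered on bounded speed ranges over which the slips determine $(v_y,r)/v$ in a uniformly Lipschitz manner.

**Parametrization 2.2** (Nonlinear multibody models). Let a vehicle with constant vertical loads have configuration $y$, mass matrix $\mathsf M(y)$, and scaled slips $w=B(s,y)y'$, where $B$ has full row rank. Its equations are

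$$v^2\big(\mathsf My''+\mathsf b(s,y,y')\big)=-B^{\mathrm T}F,$$

where $\mathsf b$ contains the inertial terms and the applied forces divided by $v^2$. If the columns of $\mathsf N(s,y)$ form a basis of $\ker B$, the derivative of $x=(y,\mathsf N^{\mathrm T}\mathsf My')$ does not contain $F$. This gives (4) with $W=B\mathsf M^{-1}B^{\mathrm T}$. Examples are single-track vehicles with large steering angles, spinning wheels under isotropic combined slip, or trailers.

The limit $\epsilon\to0$ is taken with $\bar\sigma_i,\bar L_i,\psi_i,p_i$ fixed, which leaves the static tire characteristic unchanged. At fixed speed, it is the limit considered by Romano et al. (2026a).

Define $P_i(\theta)\triangleq\int_\theta^1p_i\,d\xi$, and extend $p_i$ and $P_i$ by zero beyond $1$. For $\epsilon=0$ and $V_i>0$, the PDE gives

$$\hat z_i=\frac{w_i}{V_i}\int_0^\xi e^{-k_i\theta/V_i}d\theta,\qquad \hat F_i=\Lambda_iw_i,\qquad \Lambda_i\triangleq\frac1{V_i}\int_0^1P_i(\theta)e^{-k_i\theta/V_i}d\theta .$$

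Let $\Lambda$ be the corresponding diagonal matrix. The *static model* and the *kinematic model* are, respectively,

$$\bar x'=f(s,\bar x,\bar w),\qquad \bar w'=g-v^{-2}(W+vH)\Lambda\bar w, \tag{5}$$

$$(x^\circ)'=f(s,x^\circ,0). \tag{6}$$

All coefficients in (5) are evaluated at $(s,\bar x,\bar w)$. Unless otherwise stated, both models share the lumped initial conditions (ICs) of (4).

Finally, set $\tau\triangleq s/\epsilon$, and denote $d/d\tau$ by a dot. Then

$$\dot x=\epsilon f,\qquad \dot w=\epsilon g-\Omega(W+vH)F,\qquad \Omega\triangleq\epsilon/v^2, \tag{7}$$

whereas $\epsilon$ disappears from the PDE. The time scales are therefore separated when $\Omega$ is small. In this paper, $\Omega$ ranges over all of $(0,\infty)$.

### 2.2 Assumptions and preliminaries

#### 2.2.1 Structural assumptions

**Assumption 2.1** (Regularity).

1. The pressures $p_i\in C^1([0,1])$ are nonnegative with unit integral. The functions $k_i$ are globally Lipschitz, with $k_i(0)=0$ and $k_i(w_i)\ge\kappa|w_i|$ for some $\kappa>0$.
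2. The matrix $W$ is symmetric, positive definite, and Lipschitz. The matrices $W,W^{-1},H$ are bounded, $|g|\le C(1+|w|)$, and $V_i\ge0$.
3. On each set where $w$ is bounded, $f,g,H$ are bounded, measurable in $s$, and uniformly Lipschitz in $(x,w)$. On the same sets, $\partial_wf$ and $V_i$ are bounded and Lipschitz in $(s,x,w)$.

**Assumption 2.2** (Rolling). There exists $V_{\min}>0$ such that $V_i\ge V_{\min}$.

**Assumption 2.3** (Passivity). Every $p_i$ satisfies (1).

The functions $f,g,W,H,V_i,k_i$ may depend on $\epsilon$ and $v$, provided that their bounds do not.

In Parametrization 2.1, the requirements on $g,V_i,k_i$ in Assumption 2.1 hold if $u$ and $\delta_i$ are bounded and Lipschitz in $s$, and if $\mu_i$, $1/\mu_i$, and $v_i\,d\mu_i/dv_i$ are bounded. This includes the usual Stribeck laws. In Parametrization 2.2, smooth coefficients are cut off outside a compact operating region.

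Assumption 2.3 holds for every nonincreasing pressure, including the constant and exponential ones, because

$$\nu\int_0^1p\sin(\nu\xi)\,d\xi=p(1)(1-\cos\nu)-\int_0^1\frac{dp}{d\xi}\,(1-\cos\nu\xi)\,d\xi. \tag{8}$$

It also holds for the skewed bell $12\xi(1-\xi)^2$, whose sine transform is $24\nu^{-4}(2\nu+\nu\cos\nu-3\sin\nu)>0$. In this case, $P$ is one of the positive definite functions of Wendland (1995). It fails for the parabola $6\xi(1-\xi)$, at $\nu=5\pi/2$.

The ICs $(x_0,w_0,z_0)$ are called *$R$-admissible* if

$$|w_0|\le R,\qquad\|z_0\|_\infty\le R,\qquad\Omega\|z_0\|_2^2\le R^2. \tag{9}$$

The last inequality bounds the elastic energy by a multiple of the kinetic energy of the forward motion. The ICs are *free rolling* if $w_0=0$ and $z_0=0$.

#### 2.2.2 Properties of the tire subsystem

The index $i$ is omitted here. Put $\ell(\tau)\triangleq\int_0^\tau V$, $K(\tau)\triangleq\int_0^\tau k$, and $b\triangleq w-q\dot F$. Solutions are understood along characteristics:

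$$z(\tau)=e^{-K(\tau)}\Big[\Sigma_{\ell(\tau)}z_0+\int_0^\tau e^{K(\sigma)}\big(\Sigma_{\ell(\tau)-\ell(\sigma)}1\big)\,b(\sigma)\,d\sigma\Big]. \tag{10}$$

Integrating (10) against $p$, and removing $\dot F$ by parts, gives a Volterra equation of the second kind for $F$. For $z_0\in L^\infty$, this equation and the integrated ODEs define a contraction on short intervals. The solution is unique, and $F$ is locally Lipschitz. It is global by Lemma 2.1(i) below and the growth bound on $g$.

Define $M\triangleq\int_0^1Pz\,d\xi$, $\bar\xi\triangleq\int_0^1P\,d\xi>0$, and $D\triangleq p(1)z(1)-\int_0^1(dp/d\xi)z\,d\xi$. The trace in $D$ is defined for almost every $\tau$ with $V(\tau)>0$, and it only appears multiplied by $V$. Integrating the PDE against $p$ and $P$ yields

$$\dot F=\phi(w-kF-VD),\qquad \dot M=\bar\xi(w-q\dot F)-VF-kM. \tag{11}$$

**Lemma 2.1** (Fading memory). *Let $k,V\ge0$, and let $e$ solve*

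$$\partial_\tau\Big(e+q\int_0^1pe\,d\xi\Big)+V\partial_\xi e=-ke+\mathsf n(\xi,\tau),\qquad e(0,\tau)=0, \tag{12}$$

*with IC $e_0$.*

*(i) If $|\mathsf n|\le Nk$ for a constant $N$, then $\|e(\tau)\|_\infty\le C(\|e_0\|_\infty+N)$.*

*(ii) If $V\ge V_{\min}>0$, then, for some $\gamma>0$,*

$$\|e(\tau)\|_\infty\le Ce^{-\gamma\tau}\|e_0\|_\infty+C\int_0^\tau e^{-\gamma(\tau-\sigma)}\|\mathsf n(\sigma)\|_\infty\,d\sigma .$$

*The constants do not depend on $k$.*

*Proof.* Set $y=e+q\int pe$ and $\bar y=\psi\int py=q\int pe$. Then

$$\partial_\tau y+V\partial_\xi y=-k(y-\bar y)+\mathsf n,\qquad y(0,\tau)=\bar y.$$

Choose $\nu\ge0$ and $\psi_*$ with $\psi e^\nu<\psi_*<1$. Let $\Delta(\tau)>0$ satisfy $\Delta(0)>\|y(\cdot,0)\|_\infty$ and

$$\dot\Delta+\nu V\Delta+(1-\psi_*)k\Delta\ge\|\mathsf n\|_\infty .$$

As long as $|\bar y|\le\psi_*\Delta$, comparison along characteristics gives $|y|\le e^{\nu\xi}\Delta$. In turn, $|\bar y|\le\psi e^\nu\Delta<\psi_*\Delta$. Since $\bar y$ is continuous, both bounds hold for all $\tau$.

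For (i), take $\nu=0$ and $\Delta$ constant. For (ii), take $\nu>0$, $\gamma=\nu V_{\min}$, and $\dot\Delta=-\gamma\Delta+\|\mathsf n\|_\infty$. ∎

Since $|w|\le k/\kappa$, part (i) bounds $z$ and $F$ for all $\tau$ in terms of $\|z_0\|_\infty$.

Romano et al. (2026c) obtain passivity from a pressure-weighted $L^2$ storage, for exponentially decreasing pressure and small $\psi$. The next lemma uses a different storage, which requires only (1) and works for every $\psi<1$.

**Lemma 2.2** (Storage). *Suppose that (1) holds. Then there exists a continuous functional $S$ on $L^2$ such that*

$$\max\{|F|^2,|M|^2\}\le2S(z)\le C\|z\|_2^2,\qquad \dot S\le w\cdot F-2\phi kS. \tag{13}$$

*The differential inequality holds in integrated form, for arbitrary $V\ge0$.*

*Proof.* The Fourier transform of the continuous function $P(|\theta|)$ is $2\nu^{-1}\int_0^1p\sin(\nu\xi)\,d\xi\ge0$. Hence

$$\mathfrak m(d\nu)\triangleq\frac{d\nu}{\pi\nu}\int_0^1p\sin(\nu\xi)\,d\xi$$

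is a probability measure on $\mathbb R$, and $\int e^{\mathrm i\nu\theta}d\mathfrak m=P(|\theta|)$. Say that a complex-valued $\Psi\in L^2(\mathfrak m)$ *represents* $z$ if

$$\int e^{\mathrm i\nu\theta}\Psi\,d\mathfrak m=\int_0^1p\,\Sigma_\theta z\,d\xi\qquad\text{for all }\theta\ge0.$$

Constants represent themselves. If $\Psi$ represents $z$, then $e^{\mathrm i\nu\theta}\Psi$ represents $\Sigma_\theta z$.

For $z\in C_c^\infty(0,1)$, integration by parts shows that $\Psi(\nu)=\int_0^1e^{\mathrm i\nu\xi}\partial_\xi z\,d\xi$ represents $z$. The measure $\nu^2\mathfrak m$ has bounded density by (8), so Plancherel's theorem gives $\|\Psi\|_{L^2(\mathfrak m)}\le C\|z\|_2$. By density, every $z\in L^2$ has a representative with this bound.

Let $S_0(z)$ be the infimum of $\frac12\|\Psi\|^2_{L^2(\mathfrak m)}$ over all representatives. Then $\sqrt{S_0}$ is a bounded seminorm, and $|\int p\,\Sigma_\theta z|\le\sqrt{2S_0}$. Taking $\theta=0$ bounds $F$, and integrating over $\theta\in[0,1]$ bounds $M$.

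Now let $\Psi(\tau_0)$ represent $z(\tau_0)$. By (10), the solution of $\dot\Psi=(\mathrm i\nu V-k)\Psi+b$ represents $z(\tau)$ for $\tau\ge\tau_0$. Moreover,

$$\frac{d}{d\tau}\frac12\|\Psi\|_{L^2(\mathfrak m)}^2=-k\|\Psi\|_{L^2(\mathfrak m)}^2+b\cdot F\le-2kS_0+w\cdot F-q\dot F\cdot F .$$

Integrate this inequality and take the infimum over $\Psi(\tau_0)$. The claim follows with $S=S_0+\frac q2|F|^2$, because $S\le(1+q)S_0=S_0/\phi$. ∎

The last lemma controls the deformation by the history of the force.

**Lemma 2.3** (Detectability). *Along every solution, with arbitrary $k,V\ge0$, there exists an absolutely continuous $Q(\tau)\ge0$ such that*

$$Q(0)\le C\|z_0\|_2^2,\qquad\|z\|_2^2\le C(|F|^2+Q),\qquad\dot Q\le-cV(Q+|D|^2)+CV|F|^2. \tag{14}$$

*Proof.* Let $U\triangleq p+p*p+\cdots$ be the renewal density of $p$, extended by zero to negative arguments. It satisfies the classical bound $|U(\theta)-1/\bar\xi|\le Ce^{-\gamma\theta}$ for $\theta\ge0$ and some $\gamma>0$.

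To see this, note that $\check p(\lambda)=O(1/|\lambda|)$ on $\operatorname{Re}\lambda\ge-1$. The only zero of $1-\check p$ with $\operatorname{Re}\lambda\ge0$ is a simple one at the origin, so the same holds on some half-plane $\operatorname{Re}\lambda\ge-\gamma$. The bound follows by shifting the inversion contour for $\check p^2/(1-\check p)$, which is the transform of $U-p$.

Put $Y(\tau)=\int_0^\tau e^Kb$. Define $y$ almost everywhere by $y(\ell(\tau))=Y(\tau)$, by $y(-\xi)=-z_0(\xi)$ for $\xi\in(0,1)$, and by $y=0$ below $-1$. Then (10) reads

$$e^Kz(\xi,\tau)=Y(\tau)-y(\ell(\tau)-\xi).$$

The function $\Phi=y-p*y$ satisfies $\Phi(\ell(\tau))=e^{K(\tau)}F(\tau)$ for almost every value of $\ell$, and $\|\Phi\|_{L^2(-1,0)}\le2\|z_0\|_2$. Since $y=\Phi+U*\Phi$, the function $\zeta\triangleq z-F$ is given by

$$e^K\zeta(\xi,\tau)=-\Phi(\ell-\xi)+\int_0^\infty\big[U(\theta)-U(\theta-\xi)\big]\Phi(\ell-\theta)\,d\theta .$$

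The bracket is $O(e^{-\gamma\theta})$, and $K$ is nondecreasing. The Cauchy-Schwarz inequality therefore gives $\|\zeta\|_2^2\le CN$, where

$$\dot N=V(|F|^2-\gamma N),\qquad N(0)=\|z_0\|_2^2 .$$

Furthermore, $\partial_\tau\zeta+V\partial_\xi\zeta=-k\zeta+VD$ and $\zeta(0,\tau)=-F$. Using $|D|^2\le C(|\zeta(1)|^2+|F|^2+\|\zeta\|_2^2)$, it follows that

$$\frac d{d\tau}\|\zeta\|_2^2\le V\big(|F|^2-|\zeta(1)|^2+2|D|\|\zeta\|_2\big)\le V\big(-c|D|^2+C|F|^2+CN\big).$$

Take $Q=N+\eta\|\zeta\|_2^2$ with $\eta>0$ small. ∎

## 3 Uniform approximation

Section 3.1 treats small $\Omega$, and Section 3.2 all remaining values. Section 3.3 combines the two. Throughout, the ICs are $R$-admissible and $T>0$ is a fixed distance. Constants may depend on $R$, $T$, $p_i$, $\psi_i$, and the bounds in the assumptions.

### 3.1 Analysis with time-scale separation

Even for small $\Omega$, the coefficient $v^{-2}$ in (5) is unbounded, so a direct use of Gronwall's inequality is not uniform in the speed.

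**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, there exist $v_0>0$ and $\Omega_0\in(0,1]$ with the following properties. If $v\le v_0$, then, for any $\Omega$,*

$$|\bar w|\le C\big(v^2+e^{-c\Omega\tau}\big). \tag{15}$$

*If $\Omega\le\Omega_0$ and $\epsilon\le1$, then, for any $v$ and all $s\in[0,T]$,*

$$|x-\bar x|\le C\epsilon,\qquad|w-\bar w|\le C\Big(\epsilon+\frac1{1+\tau}\Big). \tag{16}$$

*For free rolling ICs, the decaying terms in (15) and (16) are absent.*

*Proof.* As long as $w$ is bounded, $\Lambda$ is Lipschitz and uniformly positive definite. Moreover, $z_i-\hat z_i$ solves (12) with $\mathsf n=-\partial_\tau(\hat z_i+q_i\hat F_i)=O(\epsilon+|\dot w|)$. Lemma 2.1(ii) gives

$$|F-\Lambda w|\le C\Delta,\qquad\dot\Delta=-\gamma\Delta+\epsilon+|\dot w|,\qquad\Delta(0)=1. \tag{17}$$

*Case $v\le v_0$.* Let $\rho=(w^{\mathrm T}W^{-1}w)^{1/2}$, and consider an interval on which $\rho\le\rho(0)+1$. There, $|\dot W|\le C\epsilon$ and $|\dot w|\le C(\epsilon+\Omega\rho+\Omega\Delta)$. For small $v_0$ and $\Omega_0$, (7) and (17) imply

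$$\dot\rho\le-c\Omega\rho+C(\epsilon+\Omega\Delta),\qquad\dot\Delta\le-\tfrac\gamma2\Delta+C(\epsilon+\Omega\rho).$$

With $C_0$ large and then $\Omega_0$ small, $J=\rho+C_0\Omega\Delta$ satisfies $\dot J\le-c\Omega J+C\epsilon$. Hence $J\le J(0)e^{-c\Omega\tau}+Cv^2$. After reducing $v_0$ and $\Omega_0$, this gives $\rho\le\rho(0)+\frac12$, so the bounds hold for all $\tau$.

Thus, for every sufficiently small $c_0>0$,

$$|w|\le C\omega,\qquad\Delta\le e^{-\gamma\tau/2}+C\Omega\omega,\qquad\omega\triangleq v^2+e^{-c_0\Omega\tau}.$$

The same argument with $\Delta=0$ applies to (5) for any $\Omega$, and proves (15).

Let $\tilde x=x-\bar x$, $\tilde w=w-\bar w$, and $\mathcal M=(W+vH)\Lambda$. With bars denoting evaluation along (5),

$$\dot{\tilde w}=\epsilon(g-\bar g)-\Omega\mathcal M\tilde w-\Omega(\mathcal M-\bar{\mathcal M})\bar w-\Omega(W+vH)(F-\Lambda w).$$

Since $\epsilon\le\Omega\omega$, the norm $\tilde\rho=(\tilde w^{\mathrm T}W^{-1}\tilde w)^{1/2}$ satisfies

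$$\dot{\tilde\rho}\le-c\Omega\tilde\rho+C\Omega\omega(\tilde\rho+|\tilde x|)+C\Omega\Delta,\qquad\tilde\rho(0)=0.$$

The term $C\Omega v^2\tilde\rho$ is absorbed for small $v_0$, and $\int_0^\infty\Omega e^{-c_0\Omega\tau}d\tau=1/c_0$. Taking $c_0\le c/4$ and $\Omega_0$ small, variation of constants yields

$$\tilde\rho(\tau)\le C\sup_{[0,\tau]}|\tilde x|+C\Omega\omega(\tau).$$

Now $|\tilde x'|\le C(|\tilde x|+\tilde\rho)$ and $\int_0^T\Omega\omega\,ds\le C\epsilon$. Gronwall's inequality gives $|\tilde x|\le C\epsilon$. The bound on $\tilde w$ follows from $\Omega\omega\le\epsilon+C/(1+\tau)$. For free rolling ICs, the argument applies with $\Delta(0)=0$ and $\omega=v^2$.

*Case $v\ge v_0$.* The quantities $F$, $\hat F$, and $v^{-2}(W+vH)$ are bounded. Hence $w$ and $\bar w$ are bounded on $[0,T]$, and $|\dot w|\le C\epsilon$. By (17), $\int_0^T\Delta\,ds\le C\epsilon$. Gronwall's inequality then bounds both errors by $C\epsilon$. ∎

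### 3.2 Analysis without time-scale separation

Fix any $\Omega_0>0$, on which the constants may now depend. Let $\Omega\ge\Omega_0$ and let $\epsilon$ be small, so that $v\le\sqrt{\epsilon/\Omega_0}$ is small as well. Only Assumptions 2.1 and 2.3 are used in this section.

#### 3.2.1 Lyapunov analysis

Define the energy, amplitude, and hysteretic dissipation by

$$E\triangleq\tfrac12w^{\mathrm T}W^{-1}w+\Omega\sum_iS_i,\qquad\mathcal A^2\triangleq|w|^2+\Omega|F|^2,\qquad\mathcal D\triangleq\Omega\sum_i|w_i|S_i .$$

By (9) and (13), $\mathcal A^2\le CE$ and $E(0)\le E_0$ for a constant $E_0$. The following computations hold on any interval $[0,\tau_1]$ where

$$E\le2E_0+3. \tag{18}$$

On such an interval, $w,F,M_i,f,g,V_i,k_i$ are bounded, and $|\dot W|\le C\epsilon$. Since $\Omega v=\sqrt{\epsilon\Omega}$, (7) and (13) give

$$\dot E\le-c\mathcal D+C\epsilon\mathcal A+C\sqrt\epsilon\,\mathcal A^2. \tag{19}$$

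The dissipation $\mathcal D$ is cubic, and it is small whenever the slips are small. It is therefore used only above a slip threshold $h(\tau)$. Let $h$ be nonincreasing and Lipschitz, with

$$K_0\sqrt\epsilon\le h\le h_0,\qquad|\dot h|\le h^2, \tag{20}$$

where $K_0\ge1$ and $h_0\le1$ are chosen below. Let $\Pi_h$ be the projection onto the ball of radius $h$, and introduce

$$X_1\triangleq\sum_i\Pi_h(w_i)\cdot F_i,\qquad X_2\triangleq\Omega\sum_iQ_i,\qquad X_3\triangleq-w\cdot F .$$

The derivative of $\Pi_h(w_i)-w_i$ vanishes almost everywhere on $\{|w_i|\le h\}$. Elsewhere, it is bounded by $|\dot w_i|+h^2$. Hence

$$\dot X_1\le F\cdot\dot w+(|\dot w|+h^2)\sum_{i:\,|w_i|>h}|F_i|+h\sum_i|\dot F_i| .$$

Equations (7), (11), and (13) provide

$$F\cdot\dot w\le-c\Omega|F|^2+C\epsilon^2,\qquad|\dot w|\le C(\epsilon+\Omega|F|),$$

$$|\dot F_i|\le C(|w_i|+V_i|D_i|),\qquad\Omega\sum_{i:\,|w_i|>h}|F_i|^2\le2\mathcal D/h .$$

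By Young's inequality,

$$\dot X_1\le-c\Omega|F|^2+C\mathcal D/h+Ch\Big(h+|w|+\sum_iV_i|D_i|\Big).$$

Similarly, (14), (11), and $\Omega\ge\Omega_0$ give

$$\begin{aligned}
\dot X_2&\le-c\Omega\sum_iV_i(Q_i+|D_i|^2)+C\Omega|F|^2,\\
\dot X_3&\le-c|w|^2+C\Omega|F|^2+C\Omega\sum_iV_i|D_i|^2+C\epsilon^2.
\end{aligned}$$

Set $X=X_1+\eta_1X_2+\eta_2X_3$, choosing first $\eta_1>0$ and then $\eta_2>0$ small. Another application of Young's inequality, to $h|w|$ and $hV_i|D_i|$, yields

$$\dot X\le-c\,\mathcal N+C\mathcal D/h+Ch^2,\qquad\mathcal N\triangleq\mathcal A^2+\Omega\sum_iV_iQ_i. \tag{21}$$

Also, $|X-\eta_1X_2|\le C\mathcal A^2$. Since $X_2\ge0$ and $\dot h\le0$, this implies $\dot hX\le Ch^2\mathcal A^2$.

The Lyapunov function is

$$\mathcal L\triangleq E+\eta_3hX,$$

where $\eta_3>0$ is so small that the term $\mathcal D/h$ in (21) consumes at most half of the dissipation in (19). Then

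$$\dot{\mathcal L}\le-c(h\mathcal N+\mathcal D)+Ch^3+C\epsilon\mathcal A+C(\sqrt\epsilon+h^2)\mathcal A^2 .$$

For large $K_0$ and small $h_0$, the last term is absorbed by $h\mathcal N$. The term $\epsilon\mathcal A\le h^2\mathcal A$ is handled by Young's inequality. Consequently,

$$\dot{\mathcal L}\le-c_1(h\mathcal N+\mathcal D)+C_1h^3,\qquad\mathcal L\ge\tfrac12E+chX_2,\qquad\mathcal L(0)\le E_0+Ch_0. \tag{22}$$

These constants are independent of $\Omega\ge\Omega_0$, and remain valid if $h_0$ is reduced further.

#### 3.2.2 Estimate of the path

The slips oscillate, so their effect on the path is smaller than their amplitude. Put $\mathcal E\triangleq\mathcal A^2+\sum_i|w_i||M_i|$. The second identity in (11), together with (7), gives

$$\begin{aligned}
w_i&=\frac d{d\tau}\Big(\frac{M_i}{\bar\xi_i}+q_iF_i\Big)+\frac{V_i(s,x,0)}{\bar\xi_i}F_i+O(\mathcal E),\\
F&=-\Omega^{-1}W^{-1}\dot w+O(\epsilon+\mathcal E),
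\end{aligned}$$

where $v|F|\le v^2+|F|^2$ has been used. Substitute these expressions into

$$f(s,x,w)=f(s,x,0)+\partial_wf(s,x,0)\,w+O(\mathcal E).$$

The coefficients $\partial_wf(s,x,0)$, $V_i(s,x,0)$, and $W^{-1}$ are bounded, with $\tau$-derivatives of order $\epsilon$. They can therefore be moved inside the derivatives, giving

$$f(s,x,w)=f(s,x,0)+\dot\Theta+O(\epsilon+\mathcal E)$$

for a function $\Theta$ with $|\Theta|\le C$. Since $\dot\Theta=\epsilon\Theta'$, integration in $s$ and Gronwall's inequality yield

$$\sup_{[0,T]}|x-x^\circ|\le C\epsilon\Big(1+\int_0^{T/\epsilon}\mathcal E\,d\tau\Big), \tag{23}$$

provided that (18) holds on $[0,T/\epsilon]$.

### 3.3 Approximation at all speeds

The preceding estimates lead to the central result.

**Theorem 3.1.** *Under Assumptions 2.1-2.3, for every $R,T>0$ there exist $\epsilon_0,C>0$ with the following property. For all $\epsilon\in(0,\epsilon_0]$, all speeds $v\in(0,\infty)$, and all $R$-admissible ICs, the solutions of (4) and (5) satisfy*

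$$|x(s)-\bar x(s)|\le C\epsilon,\qquad|w(s)-\bar w(s)|\le C\Big(\sqrt\epsilon+\frac\epsilon{\epsilon+s}\Big),\qquad s\in[0,T]. \tag{24}$$

*For free rolling ICs, the term $\epsilon/(\epsilon+s)$ is absent.*

*Proof.* Take $\Omega_0$ from Proposition 3.1. For $\Omega\le\Omega_0$, the claim follows from (16).

Let $\Omega\ge\Omega_0$. Assumption 2.2, (13), and (14) imply $\mathcal L\le C\mathcal N$. Thus (22) gives $\dot{\mathcal L}\le-c_2h\mathcal L+C_1h^3$ for some $c_2\in(0,1]$. Choose

$$h(\tau)=\max\Big\{K_0\sqrt\epsilon,\ \frac{h_0}{1+c_2h_0\tau/4}\Big\}.$$

For small $\epsilon$, this function satisfies (20) and $|\dot h|\le c_2h^2/4$. Therefore

$$\frac d{d\tau}\frac{\mathcal L}{h^2}\le h\Big(C_1-\frac{c_2}2\frac{\mathcal L}{h^2}\Big),\qquad\text{so that}\qquad\mathcal L\le h^2\max\Big\{\frac{\mathcal L(0)}{h_0^2},\frac{2C_1}{c_2}\Big\}.$$

For small $h_0$, it follows that $\mathcal L\le E_0+1$ and $E\le2E_0+2$. By continuity, (18) holds for all $\tau$. With $h_0$ now fixed, (22) and (14) give

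$$E\le Ch^2,\qquad\Omega\|z\|_2^2\le Ch,\qquad h\le C\Big(\sqrt\epsilon+\frac1{1+\tau}\Big). \tag{25}$$

In particular, $|w|\le Ch$ and $\mathcal E\le Ch^2$. The integral in (23) is bounded, and $|x-x^\circ|\le C\epsilon$.

For small $\epsilon$, one has $v\le v_0$, and (15) gives $|\bar w|\le C(\epsilon+e^{-c\Omega_0\tau})$. Hence $\int_0^T|\bar w|\,ds\le C\epsilon$, and Gronwall's inequality yields $|\bar x-x^\circ|\le C\epsilon$. The triangle inequality proves (24).

For free rolling ICs, $\mathcal L(0)=0$, and the same proof applies with $h\equiv K_0\sqrt\epsilon$. ∎

Since (22) does not require positive rolling speeds, it also covers slow maneuvers with stops.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.3, for every $\Omega_0,T>0$ there exist $\epsilon_0,C>0$ such that, for $\epsilon\le\epsilon_0$, $v^2\le\epsilon/\Omega_0$, and free rolling ICs, the solutions of (4) and (6) satisfy*

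$$\sup_{[0,T]}|x-x^\circ|\le C\epsilon,\qquad\int_0^T|w|^2ds\le C\epsilon .$$

*Proof.* Take $h\equiv K_0\sqrt\epsilon$. Integrating (22) from $\mathcal L(0)=0$ gives

$$\tfrac12E(\tau)+c_1\int_0^\tau(h\mathcal A^2+\mathcal D)\le C_1h^3T/\epsilon\le Ch,\qquad\tau\le T/\epsilon .$$

Thus (18) persists for small $\epsilon$, and the integrals of $\mathcal A^2$, $\mathcal D/h$, and $h^2$ over $[0,T/\epsilon]$ are bounded. This proves the second estimate. Moreover,

$$|w_i||M_i|\le h|w_i|+|w_i||M_i|^2/h\le h^2+\mathcal A^2+C\mathcal D/h,$$

so the first follows from (23). ∎

**Remark 1.** For free rolling ICs, the errors in (24) are small on the whole interval. The cut-off in Parametrization 2.2 is then immaterial, provided that the static solutions remain in a compact subset of the interior of the operating region.

**Remark 2.** For $\Omega\ge\Omega_0$, the tire force need not follow the static characteristic at all. The two models agree because each stays close to the kinematic one. Accordingly, (24) bounds the absolute slip error, not the relative one.

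## 4 Necessity and sharpness

This section considers Parametrization 2.1 at constant speed ($u\equiv1$), under Assumption 2.1. The tires are *matching*: they have the same $p$, $\psi$, and contact length $\epsilon$, so that $V_i=1$. The masses, axle positions, loads, stiffnesses, and friction laws are arbitrary.

For $k=0$ and zero initial deformation, the tire is a convolution $F=G*w$. Lemma 2.1(ii) gives $|G(\tau)|\le Ce^{-\gamma\tau}$. By (10), $\check F=\check P(\check w-q\lambda\check F)$ with $\check P=(1-\check p)/\lambda$, so that

$$\check G(\lambda)=\frac1{\lambda Z(\lambda)},\qquad Z(\lambda)\triangleq q+\frac1{1-\check p(\lambda)},\qquad\operatorname{Im}Z(\mathrm i\nu)=-\frac{\int_0^1p\sin(\nu\xi)\,d\xi}{|1-\check p(\mathrm i\nu)|^2}. \tag{26}$$

Thus (1) is exactly the positive realness of the linearized tire.

### 4.1 Necessity of the pressure condition

**Theorem 4.1.** *Consider a single-track vehicle with matching tires and zero steering, and suppose that (1) fails. Then there exist $\Omega,\eta>0$ with the following property. For every $T>0$ and all sufficiently small $\epsilon$, at the speed $v=\sqrt{\epsilon/\Omega}$, there are ICs such that*

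$$|w_0|+\|z_0\|_\infty+\sup_{[0,T]}|\bar w|\le Ce^{-cT/\epsilon},\qquad\text{but}\qquad|w|\ge\eta/4\ \text{ at }s=T .$$

*Consequently, for these vehicles, the conclusion of Theorem 3.1 holds if and only if (1) does.*

*Proof.* Here $g=A_0w$ for a constant matrix $A_0$. The linearized system has the characteristic matrix

$$\mathcal C_\epsilon(\lambda)=\lambda I-\epsilon A_0+\Omega\check G(\lambda)W .$$

For $\operatorname{Re}\lambda>0$, the matrix $\mathcal C_0(\lambda)$ is singular exactly when $-\lambda^2Z(\lambda)$ is an eigenvalue of $\Omega W$.

Let (1) fail at $\nu$, and consider the arc $\lambda=\nu e^{\mathrm i\vartheta}$, $0\le\vartheta\le\pi/2$. On this arc, $|\check p|<1$, and hence $\operatorname{Re}Z>0$. The continuous function $2\vartheta+\arg Z$ vanishes at $\vartheta=0$. By (26), it exceeds $\pi$ at $\vartheta=\pi/2$. It therefore equals $\pi$ at an interior point, where $-\lambda^2Z>0$. Choose $\Omega$ so that this point is a zero of $\det\mathcal C_0$.

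There are finitely many zeros in the closed right half-plane. Let $\sigma_0>0$ be their largest real part. By Rouché's theorem, $\det\mathcal C_\epsilon$ has a zero $\lambda_\epsilon$ whose real part $\sigma$ tends to $\sigma_0$. Take a unit null vector $\mathsf e$ of $\mathcal C_\epsilon(\lambda_\epsilon)$, with its phase chosen so that $|\operatorname{Re}\mathsf e|\ge\frac12$. The linearized system has the solution

$$(w^L,z^L)=\eta\operatorname{Re}\Big[e^{\lambda_\epsilon(\tau-T/\epsilon)}\Big(\mathsf e,\ \big(1-q\lambda_\epsilon\check G(\lambda_\epsilon)\big)\frac{1-e^{-\lambda_\epsilon\xi}}{\lambda_\epsilon}\,\mathsf e\Big)\Big].$$

With $\beta(\tau)\triangleq\eta e^{\sigma(\tau-T/\epsilon)}$, it satisfies $|w^L|\le\beta$ and $\|z^L\|_\infty\le C\beta$.

Let $\mathcal R_\epsilon$ be the fundamental solution of $\dot w=\epsilon A_0w-\Omega W\,G*w$. By the Paley-Wiener theorem, the fundamental solution of $\dot w+\mathfrak a*w=0$, for a finite matrix measure $\mathfrak a$, is integrable if $\det(\lambda I+\check{\mathfrak a}(\lambda))\ne0$ on $\operatorname{Re}\lambda\ge0$ (Gripenberg et al. 1990, Theorem 3.3.5). After exponential weighting, this gives $e^{-3\sigma_0\tau/2}\mathcal R_0\in L^1$. A Neumann series extends the bound to $\mathcal R_\epsilon$, uniformly for small $\epsilon$.

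Let $(w,z)$ be the nonlinear solution with the ICs of $(w^L,z^L)$. As long as $|w|\le2\beta$, Lemma 2.1(ii) gives $\|z\|_\infty\le C\beta$. The difference between the two solutions solves the linearized system with zero ICs and the PDE source $-k_iz_i=O(\beta^2)$. By the same lemma, this source contributes $O(\beta^2)$ to the force. Since $2\sigma\ge3\sigma_0/2$,

$$|w-w^L|\le C|\mathcal R_\epsilon|*\beta^2\le C\beta^2 .$$

The constant is independent of $T$ and $\eta$. For small $\eta$, the right-hand side is at most $\beta/4$ on $[0,T/\epsilon]$. Hence $|w|\le2\beta$ persists, and $|w|\ge\eta/4$ at $\tau=T/\epsilon$.

Finally, $\bar w\cdot\Lambda\bar w\ge0$, so Gronwall's inequality in the $W^{-1}$ norm gives $|\bar w|\le C|w_0|$ on $[0,T]$. ∎

In particular, the static reduction of (2)-(3) is not uniform in the speed for matching tires with parabolic pressure.

### 4.2 Optimality of the rate

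**Theorem 4.2.** *Consider a single-track vehicle with matching tires, $p\equiv1$, free rolling ICs, and steering $\delta_1=\epsilon\sin(2\pi s/\epsilon)$, $\delta_2=0$. There exists $\Omega>0$ such that, for every $T>0$ and all sufficiently small $\epsilon$, at the speed $v=\sqrt{\epsilon/\Omega}$,*

$$\sup_{[0,T]}|w-\bar w|\ge c\sqrt\epsilon .$$

*Proof.* The steering rate is bounded by $2\pi$, so the hypotheses of Theorem 3.1 hold. Let $\mathsf e$ be a real unit eigenvector of $W$ with $\mathsf e_1\ne0$ and eigenvalue $\lambda_W$. Choose $\Omega\lambda_W=4\pi^2(1+q)$. Since $\check p(2\pi\mathrm i)=0$, (26) gives

$$2\pi\mathrm i+\Omega\lambda_W\check G(2\pi\mathrm i)=0. \tag{27}$$

Put $\varrho=\sup_{[0,T]}|w|$. Two applications of Lemma 2.1(ii) give $\|z\|_\infty\le C\varrho$ and $F=G*w+O(\varrho^2)$. Therefore $y=\mathsf e\cdot w$ satisfies

$$\dot y+\Omega\lambda_W\,G*y=-2\pi\epsilon a_1\mathsf e_1\cos(2\pi\tau)+O(\epsilon^2+\epsilon\varrho+\varrho^2).$$

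Multiply by $e^{-2\pi\mathrm i\tau}$ and integrate over $[0,T/\epsilon]$. By (27) and the exponential decay of $G$, the left-hand side reduces to terms of size $O(\varrho)$. Hence

$$\pi a_1|\mathsf e_1|T\le C\big(\epsilon+\varrho+\varrho^2/\epsilon\big),$$

which forces $\varrho\ge c\sqrt\epsilon$. On the other hand, $|\bar w|\le Cv^2\le C\epsilon$ by (15). ∎

**Remark 3.** For linear tires ($k_i=0$), the term $\varrho^2$ is absent, and the same computation gives $\varrho\ge c$. Theorem 3.1 is thus false for the linearized model, and cannot be read from a linear stability chart.

## 5 Stabilization

Let (4) now describe a closed loop, with any controller and observer states included in $x$, and write $\Xi\triangleq(x,w)$. The hypothesis on the controller involves only the finite-dimensional model.

**Assumption 5.1** (Stability of the static model). There exist a set of speeds $\mathcal V\subset(0,\infty)$ and constants $R,r_0,\beta_0,\sigma>0$, independent of $\epsilon$, with the following property. For each $v\in\mathcal V$, (5) has a solution $\Xi^\star=(x^\star,w^\star)$ with $|w^\star|\le R$, such that

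$$|\bar\Xi(s)-\Xi^\star(s)|\le\beta_0e^{-\sigma(s-s_0)}|\bar\Xi(s_0)-\Xi^\star(s_0)|,\qquad s\ge s_0\ge0,$$

for every solution of (5) with $|\bar\Xi(s_0)-\Xi^\star(s_0)|\le r_0$.

The reference may be an equilibrium or a trajectory, and $r_0$ need not be small. The proof below iterates a finite-horizon estimate, as in Moreau and Aeyels (2000).

**Theorem 5.1.** *Under Assumptions 2.1-2.3 and 5.1, there exist $\epsilon_0,c,C>0$ with the following property. For all $\epsilon\le\epsilon_0$, $v\in\mathcal V$, and $R$-admissible ICs with $|\Xi(0)-\Xi^\star(0)|\le r_0$, the solution of (4) satisfies*

$$|\Xi(s)-\Xi^\star(s)|\le C\Big(e^{-cs}|\Xi(0)-\Xi^\star(0)|+\sqrt\epsilon+\frac\epsilon{\epsilon+s}\Big),\qquad s\ge0,$$

*and $\limsup_{s\to\infty}|x(s)-x^\star(s)|\le C\epsilon$.*

*Proof.* Choose $T\ge1$ with $\beta_0e^{-\sigma T}\le\frac12$. By Lemma 2.1(i), $\|z\|_\infty\le R_1$ for all $s$, for some $R_1\ge R+r_0+1$. Use the constants of Theorem 3.1 corresponding to $R_1$ and $2T$. They are unaffected by shifts in $s$.

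Put $\Delta_j=|\Xi(jT)-\Xi^\star(jT)|$. Suppose that $\Delta_j\le r_0$ and that the state at $jT$ is $R_1$-admissible. Comparison with the static solution issued from $\Xi(jT)$ gives

$$|\Xi(s)-\Xi^\star(s)|\le\tfrac12\Delta_j+C\sqrt\epsilon,\qquad s\in[(j+1)T,(j+2)T]. \tag{28}$$

For small $\epsilon$, it follows that $\Delta_{j+1}\le r_0$ and $|w((j+1)T)|\le R_1$. The last condition in (9) also holds at $(j+1)T$. It is immediate if $\Omega\le\Omega_0\le1$, and follows from (25) otherwise. By induction, (28) holds for every $j$. Together with (24) on $[0,T]$, this proves the first estimate.

If $\Omega\le\Omega_0$, (16) allows $\sqrt\epsilon$ to be replaced by $\epsilon$ in (28), which proves the second.

If $\Omega\ge\Omega_0$, consider the static solution issued from $(x(jT),w^\star(jT))$. By the proof of Theorem 3.1, its path and the path $x$ are both within $C\epsilon$ of the same kinematic solution. Therefore

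$$|x(s)-x^\star(s)|\le\tfrac12|x(jT)-x^\star(jT)|+C\epsilon,\qquad s\in[(j+1)T,(j+2)T],$$

and iteration completes the proof. ∎

**Remark 4.** Assumption 5.1 holds on every range $\mathcal V=(0,v_{\max}]$ for the slip dynamics of an understeer single-track vehicle in straight running. For small $v$, the norm $\bar\rho=(\bar w^{\mathrm T}W^{-1}\bar w)^{1/2}$ locally satisfies $\bar\rho'\le(C-cv^{-2})\bar\rho$. On the remaining compact range, the linearization is Hurwitz by the understeer inequality (Guiggiani 2023). Thus, under (1) and for small $\epsilon$, any micro-shimmy that develops near straight running has ultimate slip amplitude $O(\sqrt\epsilon)$, uniformly on $\mathcal V$. Theorem 5.1 does not assert that the equilibrium of (4) is stable, which would conflict with the instability islands reported by Romano et al. (2026a).

## 6 Conclusions

For the vehicle models considered here, the validity of static tire models does not require a separation of time scales. If the wheels roll and the contact pressures have nonnegative sine transforms, a short contact patch suffices at every speed. The path error is then $O(\epsilon)$, and the slip error is $O(\sqrt\epsilon)$ after an initial layer. For single-track vehicles with matching tires, the pressure condition is necessary for the slip estimate, and the exponent is attained. The same Lyapunov function justifies the kinematic model for slow maneuvers with stops, and yields practical stability on speed ranges that extend to zero.

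Several questions remain open. Steady side loads and redundant axles keep the tire forces of order one at low speed, and would require a dissipation inequality around nonzero slip. Braking to rest from a speed of order one, reversal of the rolling direction, and varying vertical loads are also outside the present analysis. Finally, explicit values of $\epsilon_0$ and $C$ would turn these results into certificates for individual vehicles.
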